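# Memory–Excitation Trade-off in Recursive Sparse Identification of ARMAX Systems with Noise Zeros on the Unit Circle

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the noise polynomial of an ARMAX system is stable, a recursion of fixed size recovers the parameters and their zero pattern under the Lai–Wei condition $\log\lambda_{\max}(N)=o(\lambda_{\min}(N))$. This paper proves that recursive and offline identification separate once a zero of the noise polynomial reaches the unit circle, and finds the exact exponent of the separation. An offline estimator still succeeds under the Lai–Wei condition. If $\lambda_{\min}(N)$ grows like $N^\gamma$, then $N^\mu$ bits of memory suffice when $\mu+2\gamma>1$, for multivariate systems under feedback whose inverse noise filter has a bounded impulse response. When $\mu+2\gamma<1$, no algorithm with that memory achieves set convergence or parameter convergence, whatever its running time. Thus, up to logarithmic factors, the excitation threshold for recursions of fixed size jumps from $\log N$ to $\sqrt N$, and the Lai–Wei condition requires memory linear in $N$. The lower bound is unconditional and holds for a fourth-order scalar plant in open loop with Gaussian noise.

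## 1 Introduction

A recursive identification algorithm replaces a growing data record by a small state. This makes it usable in adaptive control, signal tracking and structural monitoring. The classical theory suggests that nothing is lost asymptotically: in regular situations, recursive prediction error methods have the same limiting accuracy as their offline versions [16].

The same picture has emerged for non-stationary observations. Let $\lambda_{\min}(N)$ and $\lambda_{\max}(N)$ be the extreme eigenvalues of the information matrix. Lai and Wei proved consistency of least squares under $\log\lambda_{\max}(N)=o(\lambda_{\min}(N))$ [14]. Extended least squares treats colored noise $C(z)w_k$ under a positive real condition [15], which can be removed by over-parameterization [6] or growing lags [10]; see [9] for a recent distributed method with growing lags. For sparse systems, the offline method of [21] recovers the zero pattern under a polynomial condition on the eigenvalues. Fu and Zhao [8] obtain the zero pattern and the nonzero values by a fixed-size recursion under the Lai–Wei condition alone.

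These ARMAX results require $\det C(z)\neq0$ on the closed unit disc. This excludes an integrator or undamped oscillator measured in white noise, a sinusoidal disturbance, and over-differenced data. Offline consistency with unit-circle zeros is classical for stationary observations [11]. It is natural to ask which excitation is needed without stationarity, and whether recursion still costs nothing.

Memory constraints in inference have been studied since [12]. Strong lower bounds are known for parity learning [17], and for detection and sparse regression in high dimension [7,18,19]. They are driven by a large number of unknowns or coordinates. To our knowledge, no lower bound polynomial in the data length is known for identifying a linear system of fixed order.

This paper makes three contributions.

- First, we give algorithms that allow noise zeros on the unit circle. A fixed-size recursion succeeds when $\lambda_{\min}(N)\gg\sqrt{N\log N}$. A variant with $N^{\mu+o(1)}$ bits succeeds when $\lambda_{\min}(N)\gtrsim N^\gamma$ and $\mu+2\gamma>1$. These figures assume polynomially bounded signals.
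- Second, we show that an offline estimator keeps the Lai–Wei condition and rate, for unit-circle zeros of any multiplicity.
- Third, we prove that no algorithm with $m(N)$ bits works at excitation level $\sqrt{N/(m(N)\log^3N)}$. Hence the line $\mu+2\gamma=1$ is the exact boundary. A finite-time version holds for strictly stable noise models with a small stability margin.

Section 2 states the algorithms and Section 3 their properties. Section 4 gives the offline result and the lower bound. Section 5 constructs the example behind the lower bound. The longer proofs are in the Appendix.

**Notations:** $\|\cdot\|$ is the Euclidean or Frobenius norm, $^*$ is the conjugate transpose, and $(a;b)$ stacks $a$ on $b$. For a sequence $x$ and a set of times $\mathcal I$, put $\|x\|_{\mathcal I}^2=\sum_{k\in\mathcal I}\|x_k\|^2$ and $\|x\|_N=\|x\|_{[1,N]}$. We write $a_N\gtrsim b_N$ if $a_N\ge cb_N$ for some $c>0$ and all large $N$. In almost sure statements, constants may depend on the sample path. $\mathcal A(X)$ is the index set of the zero entries of $X$, and $\mathrm{TV}$ is total variation distance.

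## 2 Recursive Algorithms for Sparse Identification

Consider
$$A(z)y_{k+1}=B(z)u_k+C(z)w_{k+1},\qquad k\ge0,\tag{1}$$
where $y_k,w_k\in\mathbb R^n$, $u_k\in\mathbb R^l$, $z$ is the backward shift, and
$$A(z)=I+\sum_{i=1}^pA_iz^i,\qquad B(z)=\sum_{i=1}^qB_iz^{i-1},\qquad C(z)=I+\sum_{i=1}^rC_iz^i .$$
The integers $p,q,r\geq 1$ are known. We take $y_k=0$ and $u_k=0$ for $k\le0$. The values $w_0,\dots,w_{1-r}$ are unknown constants. With $d=np+lq+nr$, put
$$\Theta=[-A_1,\dots,-A_p,B_1,\dots,B_q,C_1,\dots,C_r]^\top\in\mathbb R^{d\times n},$$
$$W_k=(w_k;\dots;w_{k-r+1}),\qquad \varphi_k^0=(y_k;\dots;y_{k-p+1};u_k;\dots;u_{k-q+1};W_k).$$
Then $y_{k+1}=\Theta^\top\varphi_k^0+w_{k+1}$. For a matrix or vector $X$ with $d$ rows, $X_C$ denotes its last $nr$ rows.

Let $\lambda_{\min}(N)$ and $\lambda_{\max}(N)$ be the extreme eigenvalues of $\sum_{k=1}^N\varphi_k^0\varphi_k^{0\top}$, and put
$$L_N=\log(3+N+\lambda_{\max}(N)).$$
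If the noise has positive average power, $L_N$ has the order of $\log\lambda_{\max}(N)$. Following [8,21], estimates $S_N$ have *parameter convergence* if $S_N\to\Theta$, and *set convergence* if $\mathcal A(S_N)=\mathcal A(\Theta)$ for all large $N$.

**Definition 1.** An algorithm has *memory budget* $m(\cdot)$ if
$$Z_N=F_N(Z_{N-1},y_N,u_N,U),\qquad S_N=G_N(Z_N,U),$$
where $Z_0$ is constant and $Z_N$ lies in a fixed set of at most $2^{m(N)}$ elements. The maps $F_N,G_N$ are arbitrary measurable maps. The random seed $U$ is independent of the data and is not counted as memory.

Some count of bits is necessary, because one exact real register can encode a whole record.

We first estimate the noise by over-parameterized extended least squares, as in [6,8]. Write $\hat w_k$ for the estimates, and $\hat W_k,\varphi_k$ for $W_k,\varphi_k^0$ with $w$ replaced by $\hat w$. When $C$ has unit-circle zeros, $\hat w-w$ may contain an undamped oscillation, so $\varphi_k$ may be much less excited than $\varphi_k^0$.

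We recover the missing information with instrumental variables. For a complex vector sequence $v$ on an interval $\mathcal I$, define
$$Q(v,\mathcal I)=\operatorname{Re}(R^*G^{-1}R),\quad R=\sum_{k\in\mathcal I}v_k(\hat w_{k+1};\hat W_k)^\top,\quad G=I+\sum_{k\in\mathcal I}v_kv_k^* .\tag{2}$$
Given a positive semidefinite matrix $\mathcal Q_N$ of the same size, put
$$J_N(X)=\|X\|^2+\sum_{k=1}^N\|y_{k+1}-\hat w_{k+1}-X^\top\varphi_k\|^2+\operatorname{tr}\big[(I_n;X_C)^\top\mathcal Q_N(I_n;X_C)\big].\tag{3}$$
The quadratic part of $J_N$ is $\operatorname{tr}X^\top H_NX$, where
$$H_N=I+\sum_{k=1}^N\varphi_k\varphi_k^\top+\operatorname{diag}(0,\mathcal Q_N^C)$$
and the superscript $C$ selects the lower right $nr\times nr$ block. Finally, put $\hat L_N=\log(3+N+\|\varphi\|_N^2)$.

**Algorithm 1 (fixed size).** Choose an integer $\kappa\ge0$. Set $P_0=I$, $\alpha_0=0$, and $\hat w_k=0$ for $k\le0$. For $N=0,1,\dots$:

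*Step 1. Noise estimates.* Let $\psi_N$ stack the latest $p+\kappa$ outputs, $q+\kappa$ inputs and $r+\kappa$ noise estimates up to time $N$. Set
$$P_{N+1}^{-1}=P_N^{-1}+\psi_N\psi_N^\top,\qquad \alpha_{N+1}=\alpha_N+P_{N+1}\psi_N(y_{N+1}^\top-\psi_N^\top\alpha_N),$$
$$\hat w_{N+1}=y_{N+1}-\alpha_{N+1}^\top\psi_N .$$

*Step 2. Parameter estimates.* Set $\mathcal Q_N=Q(v,[1,N])$ with $v_k=\hat W_{k-r}$, and let $\Theta_{N+1}$ minimize $J_N$. This is a linear solve on running sums.

*Step 3. Sparse estimates.* Obtain $S_{N+1}$ from $\Theta_{N+1}$ by zeroing the entries of modulus at most $\tau_N=(\hat L_N/\lambda_{\min}\{H_N\})^{1/4}$.

The instruments in Step 2 are those of the high-order Yule–Walker method for frequency estimation [20]. The next algorithm spends more memory on narrow-band instruments.

**Algorithm 2 (growing memory).** Fix $0<\mu<1$. For $j\ge1$, cut the epoch $[2^j,2^{j+1})$ into segments of length $\ell_j=2^{\lceil j(1+\mu)/2\rceil}$. Put $\chi_k=(y_k;\hat w_k;\varphi_{k-1})$. Run Algorithm 1 with three changes.

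*Probes.* At the start $k_0$ of each segment, and for each gain $g\in\{2^{-1},\dots,2^{-j}\}$, draw $m_j=\lceil2^{j\mu}\rceil$ independent uniform $2^{j+3}$-th roots of unity $\zeta'$. Each draw defines on that segment the recursively computable instrument
$$v_k=\Big(\sum_{i=k_0}^k\varsigma^{k-i}\chi_{i-r};\ \varsigma^{k-k_0}\Big),\qquad \varsigma=(1-g)\zeta'.\tag{4}$$

*Merging.* Keep a matrix $\mathcal Q$, initially $I$. When a segment ends, take the matrices $Q$ of its probes in turn, and replace $\mathcal Q$ by $\mathcal Q+Q$ unless $Q\preceq\mathcal Q$. Then discard the probes. In Step 2, $\mathcal Q_N$ is a copy of $\mathcal Q$ into which the running probes have been merged by the same rule.

*Threshold.* In Step 3, replace $\hat L_N$ by $\hat L_N^2$.

**Remark 1.** The *finite-word versions* are defined as follows. Let $b_k=\lceil\log_2^2(k+1)\rceil$. Clip the entries of $y_k,u_k$ to $[-2^{b_k},2^{b_k}]$, and round $y_k,u_k,\hat w_k,v_k$ to multiples of $2^{-b_k}$. Store exactly the sums of products that determine $P,\alpha,R,G$ and $J_N$. Since $\alpha_{k+1}$ is a ridge estimate, the unrounded residual satisfies $\|\hat w_{k+1}\|\le\|y\|_{k+1}$. So each stored sum has $O(\log^2N)$ bits. Each addition in the merging rule at least doubles $\det\mathcal Q$, so there are $O(\log^2N)$ additions. Hence Algorithm 1 has budget $O(\log^2N)$, and Algorithm 2 has budget $O(N^\mu\log^3N)$.

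## 3 Theoretical Properties of the Recursive Algorithms

**Assumption 1.** $\{w_k,\mathcal F_k\}_{k\ge1}$ is a martingale difference sequence with $\sup_k\mathbb E[\|w_{k+1}\|^\beta\mid\mathcal F_k]<\infty$ a.s. for some $\beta>2$, and $u_k$ is $\mathcal F_k$-measurable.

**Assumption 2.** $C^{-1}(z)=\sum_{i\ge0}D_iz^i$ with $\sup_i\|D_i\|<\infty$.

**Assumption 3.** For some $\sigma>0$, $\mathbb E[\exp(a^\top w_{k+1})\mid\mathcal F_k]\le\exp(\sigma^2\|a\|^2/2)$ for all $a\in\mathbb R^n$ and $k\geq 0$.

**Assumption 4.** $L_N=O(\log N)$ a.s.

**Remark 2.** Assumption 1 allows arbitrary feedback. Assumption 2 says that $C^{-1}$ has no poles in the open unit disc and at most simple poles on the circle. It is the boundary case of the condition $\|D_i\|\le K\lambda^i$, $\lambda<1$, used in [8].

**Lemma 1.** Under Assumption 2 there is a real matrix polynomial $M$, invertible on the closed unit disc and with $M(0)=I$, such that $\bar C=MC$ satisfies
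$$\sum_{k=1}^Nx_k^\top(\bar Cx)_k\ge\tfrac23\|\bar Cx\|_N^2\tag{5}$$
for every $N$ and every sequence with $x_k=0$ for $k\le0$.

Let $\kappa_0$ be the smallest degree of such an $M$. As in [6,8], the order $\kappa$ must be chosen large enough, namely $\kappa\ge\kappa_0$. Put $e_k=\hat w_k-w_k$ for $k\ge1$, $e_k=0$ for $k\le0$, and $\eta=C(z)e$.

**Lemma 2.** If Assumptions 1 and 2 hold and $\kappa\ge\kappa_0$, then
$$\|\eta\|_{N+1}^2+\max_{k\le N+1}\|e_k\|^2=O(L_N)\quad\text{a.s.}$$

For stable $C$ this gives the classical bound $\|e\|_{N+1}^2=O(L_N)$. With unit-circle zeros it gives only $\|e\|_{N+1}^2=O(NL_N)$.

### 3.1 Recursions of Fixed Size

**Theorem 1.** Let Assumptions 1 and 2 hold and $\kappa\ge\kappa_0$. Put
$$\lambda_*(N)=\min\{\lambda_{\min}(N),\ \lambda_{\min}^2(N)/N\}.$$
If $L_N=o(\lambda_*(N))$ a.s., then Algorithm 1 has set convergence a.s., and
$$\|S_{N+1}-\Theta\|=O\big(\sqrt{L_N/\lambda_*(N)}\big)\quad\text{a.s.}$$
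If $\det C(z)\ne0$ for $|z|\le1$, the same holds with $\lambda_{\min}(N)$ in place of $\lambda_*(N)$.

### 3.2 Recursions with Growing Memory

**Theorem 2.** Let Assumptions 1–4 hold and $\kappa\ge\kappa_0$, and let the random draws be independent of $\{u_k,w_k\}$. Suppose that $\lambda_{\min}(N)\gtrsim N^\gamma$ a.s. and
$$\epsilon=(\mu+2\gamma-1)/4>0 .$$
Then Algorithm 2 has set convergence a.s., and $\|S_{N+1}-\Theta\|=O(N^{-\epsilon/2}\log N)$ a.s.

Under Assumption 4, both theorems also hold for the finite-word versions. The proofs in the Appendix cover both versions.

## 4 Offline Identification and the Limits of Recursion

### 4.1 The Lai–Wei Condition Suffices Offline

We use a minimum description length estimator, in the spirit of [4]. A *candidate* consists of a matrix $X\in\mathbb R^{d\times n}$ and initial values $\check w_0,\dots,\check w_{1-r}$. It has $D=n(d+r)$ entries. Its residuals are
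$$\check w_{k+1}=y_{k+1}-X^\top\check\varphi_k,$$
where $\check\varphi_k$ is $\varphi_k^0$ with $w$ replaced by $\check w$.

Let $\mathcal G_b$ be the set of candidates with entries in $2^{-b}\mathbb Z\cap[-2^b,2^b]$. Minimize
$$\|\check w\|_{N+1}^2+17\sigma^2Db\tag{6}$$
over integers $b\ge1$ and candidates in $\mathcal G_b$. Threshold the minimizing $X$ as in Step 3 of Algorithm 1, computing $\hat L_N$ and $H_N$ with $\check\varphi$ in place of $\varphi$ and with $\mathcal Q_N=0$.

**Theorem 3.** Let Assumptions 1 and 3 hold, and let $\det C(z)\ne0$ for $|z|<1$. If $L_N=o(\lambda_{\min}(N))$ a.s., then the offline estimator has set convergence a.s., and
$$\|S_{N+1}-\Theta\|=O\big(\sqrt{L_N/\lambda_{\min}(N)}\big)\quad\text{a.s.}$$

### 4.2 A Lower Bound for Every Algorithm

Let $\nu$ be the uniform distribution on $[\pi/6,\pi/5]$. For $\omega$ in this interval, put $\omega_0=\pi-\omega$ and $\omega_1=\pi/2+\omega$. For $i\in\{0,1\}$, let $\Sigma_{\omega,i}$ be the scalar system with
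$$A(z)=C(z)=(1-2z\cos\omega+z^2)(1-2z\cos\omega_i+z^2),\qquad B(z)=A(1),\tag{7}$$
and with $w_1,w_2,\dots$ independent $\mathcal N(0,1)$. These are pairs of undamped oscillators measured in white noise. The coefficient $A_1$ is zero exactly when $i=0$.

**Theorem 4.** Let $m(N)\ge1$ and $\Lambda(N)>0$ be nondecreasing, with $\Lambda(N)\to\infty$, $\Lambda(N)/\sqrt N$ nonincreasing, and
$$m(N)\Lambda^2(N)=O(N/\log^3N).\tag{8}$$
For every $\varepsilon>0$ there are one bounded deterministic input, and initial values for each $\Sigma_{\omega,i}$, such that the following hold.

(i) Every $\Sigma_{\omega,i}$ satisfies Assumptions 1–4, with $\lambda_{\max}(N)=O(N)$ and $\lambda_{\min}(N)\gtrsim\Lambda(N)$ a.s.

(ii) Draw $\omega$ from $\nu$ and $i$ by a fair coin. Every algorithm with memory budget $m(\cdot)$ has parameter convergence with probability at most $\varepsilon$, and set convergence with probability at most $\frac12+\varepsilon$.

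*Proof.* Section 5 constructs the input and proves (i). Part (ii) is proved in the Appendix. $\square$

**Corollary 1.** Fix $0<\mu<1$, $\gamma>0$ and a sufficiently large integer $\kappa$. Consider the systems and inputs that satisfy Assumptions 1–4, $\kappa_0\le\kappa$ and $\lambda_{\min}(N)\gtrsim N^\gamma$ a.s.

- If $\mu+2\gamma>1$, then for all dimensions and orders, an algorithm with budget $O(N^\mu)$ has set and parameter convergence a.s. throughout the class.
- If $\mu+2\gamma<1$, no algorithm with budget $O(N^\mu)$ has either property throughout the class, even for $n=l=q=1$ and $p=r=4$.

*Proof.* For the first statement, apply Theorem 2 with a slightly smaller $\mu$. For the second, apply Theorem 4 with $\Lambda(N)=N^\gamma$. The family (7) is compact and has separated zeros, so the approximation in the proof of Lemma 1 is uniform on it and $\kappa_0$ is bounded. $\square$

**Remark 3.** Take $\Lambda(N)=\log^2N$, altered for small $N$. The Lai–Wei condition then holds and Theorem 3 applies, yet $N/\log^7N$ bits do not suffice. At the other end, $O(\log^2N)$ bits do not suffice for $\Lambda(N)=\sqrt N/\log^{5/2}N$, so the condition in Theorem 1 is optimal up to logarithmic factors. Table 1 compares the results.

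*Table 1. Excitation and memory for polynomially bounded signals.*

| Noise zeros | Result | Memory | Excitation |
|---|---|---|---|
| Outside the closed disc | [8]; Theorem 1 | Fixed size | $\lambda_{\min}\gg\log N$ suffices |
| Unit circle allowed | Theorem 3 | Whole record | $\lambda_{\min}\gg\log N$ suffices |
| Assumption 2 | Theorem 1 | Fixed size | $\lambda_{\min}\gg\sqrt{N\log N}$ suffices |
| Assumption 2 | Theorem 2 | $N^{\mu+o(1)}$ bits | $\lambda_{\min}\gtrsim N^\gamma$ suffices if $\gamma>(1-\mu)/2$ |
| Assumption 2 | Theorem 4 | $N^\mu$ bits | $\lambda_{\min}\gtrsim N^\gamma$ does not suffice if $\gamma<(1-\mu)/2$ |

The obstruction also appears, in finite time, for strictly stable noise models.

**Corollary 2.** In the setting of Theorem 4, let $N=256^j-1$. Replace $A(z)$ by $A(\varrho z)$ throughout (7), keeping the input and initial values, where
$$0<1-\varrho\le c/(N\sqrt{\Lambda(N)})$$
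and $c>0$ is a sufficiently small constant. The new systems have $\det C(z)\neq0$ for $|z|\le1$. For some $c'>0$ they satisfy $\lambda_{\min}(N)\ge c'\Lambda(N)$ with probability tending to one as $j\to\infty$.

At time $N$, the offline estimator finds the zero pattern with probability at least $1-\varepsilon-o(1)$. Every algorithm with budget $m(\cdot)$ finds it with probability at most $\frac12+2\varepsilon$.

With $\Lambda(N)=\log^2N$ and the largest permitted margin, this shows that keeping pace with the offline estimator takes $(1-\varrho)^{-1}$ bits, up to logarithmic factors.

## 5 Example: Weakly Ringing Oscillators

We now construct the input for Theorem 4. Let $T_j=256^j$ and $\mathcal I_j=[T_j,T_{j+1})$ for $j\ge0$. For a small constant $\varepsilon_1>0$, use the staircase
$$u_k=a_j=\varepsilon_1\sqrt{\Lambda(T_j)/T_j},\qquad k\in\mathcal I_j .\tag{9}$$
Since $\Lambda(N)/\sqrt N$ is nonincreasing, $a_{j+1}\le a_j/4$. Put $a_{-1}=0$.

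Fix $\Sigma_{\omega,i}$, and let $\zeta_1,\dots,\zeta_4$ be the unimodular numbers with arguments $\pm\omega,\pm\omega_i$. The step response is $1+g_k$ for $k\ge0$, where
$$g_k=\sum_{s=1}^4c_s\zeta_s^k .$$
The residues $c_s$ are bounded above and away from zero, uniformly in $\omega$ and $i$. This formula defines $g_k$ for all integers $k$, and $A(z)g=0$.

Subtract the homogeneous solution $\sum_{j\ge0}(a_j-a_{j-1})g_{k-T_j}$ from the response at rest. We obtain the solution
$$x_k=u_k+\Delta_k,\qquad \Delta_k=\sum_{j:\,T_j>k}(a_{j-1}-a_j)g_{k-T_j},$$
of $A(z)x_{k+1}=A(1)u_k$. Choose $w_k=-x_k$ for $-3\le k\le0$. Then (1) holds with $y_k=x_k+w_k$.

On $\mathcal I_j$,
$$\Delta_k=a_j\sum_{s=1}^4c_s\theta_{js}\zeta_s^k,\qquad \theta_{js}=\sum_{t>j}\frac{a_{t-1}-a_t}{a_j}\zeta_s^{-T_t}.\tag{10}$$
The weights in $\theta_{js}$ are positive and sum to one, and the first is at least $3/4$. Hence $\frac12\le|\theta_{js}|\le1$. The output therefore consists of the input, white noise, and a ringing of amplitude of order $a_j$.

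To check the excitation, put $\phi_k=(x_k;\dots;x_{k-3};u_k)$. For $k\in\mathcal I_j$ with $k\ge T_j+3$, the sequence $b^\top\phi_k/a_j$ is a combination of $1,\zeta_1^k,\dots,\zeta_4^k$. By the Vandermonde determinant, its coefficient vector has norm comparable to $\|b\|$. On an interval of length $T$, these five sequences have Gram matrix $TI+O(1)$. Using the last complete interval $\mathcal I_j\subset[1,N]$, we get
$$\lambda_{\min}\Big\{\sum_{k=1}^N\phi_k\phi_k^\top\Big\}\gtrsim a_j^2T_j\gtrsim\Lambda(N).$$

The regressor $\varphi_k^0$ is a fixed invertible linear image of $(\phi_k;W_k)$. The law of large numbers and Lemma 3(a) in the Appendix give, for all $b,b'$ and large $N$,
$$\|b^\top\phi+b'^\top W\|_N^2\ge\|b^\top\phi\|_N^2+\tfrac N2\|b'\|^2-O(\sqrt{\log N})\|b'\|\,\|b^\top\phi\|_N\ge\tfrac12\|b^\top\phi\|_N^2+\tfrac N4\|b'\|^2 .$$
Thus $\lambda_{\min}(N)\gtrsim\Lambda(N)$ a.s., with a deterministic constant. Since $\phi$ is bounded, $\lambda_{\max}(N)=O(N)$ a.s. The zeros of $C$ are simple, so Assumption 2 holds. This proves Theorem 4(i).

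## 6 Conclusion

Stability of the noise polynomial is what allows a recursion of fixed size to match offline identification under weak excitation. With zeros on the unit circle, the Lai–Wei condition still suffices offline, while memory $N^\mu$ and excitation $N^\gamma$ trade off along the line $\mu+2\gamma=1$.

Three questions remain open here: the exact logarithmic factors on that line, recursive algorithms for multiple poles of $C^{-1}$ on the circle, and memory bounds that may depend on the sample path.

## Appendix

We use the following known martingale estimates.

**Lemma 3.** Let Assumption 1 hold, let $v_k$ be an adapted real vector sequence, and put $G_N=I+\sum_{k\le N}v_kv_k^\top$.

(a) [6,14] Almost surely, $\|G_N^{-1/2}\sum_{k\le N}v_kw_{k+1}^\top\|^2=O(\log(3+\|v\|_N^2))$.

(b) [6,14] For adapted $h_k\in[0,1]$, almost surely $\sum_{k\le N}h_k\|w_{k+1}\|^2=O(1+\sum_{k\le N}h_k)$.

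(c) [1, Theorem 1] Under Assumption 3, for each coordinate $t$, with probability at least $1-\delta$,
$$\Big\|G_N^{-1/2}\sum_{k\le N}v_kw_{k+1}(t)\Big\|^2\le\sigma^2\log(\det G_N/\delta^2)\quad\text{for all }N.$$

### Proof of Lemma 1

Let $\mathcal Z$ be the set of zeros of $\det C$ on the unit circle. Let $\Pi_\zeta$ be the orthogonal projection onto $\ker C(\zeta)$. With $c=1/(2|\mathcal Z|+2)$, put
$$G(z)=I+c\sum_{\zeta\in\mathcal Z}\frac{z}{\zeta-z}\Pi_\zeta .$$
This function has real coefficients. Since $\operatorname{Re}\frac z{\zeta-z}\ge-\frac12$ on the closed disc, the Hermitian part of $G$ is at least $\frac34I$ there, away from $\mathcal Z$.

The product $CG$ is a polynomial, because $C(\zeta)\Pi_\zeta=0$. We claim that it is invertible on the closed disc. Only the points $\zeta\in\mathcal Z$ need checking.

Let $G_\zeta$ be the value at $\zeta$ of $G$ with its $\zeta$-term omitted. If $(CG)(\zeta)x=0$, then
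$$C(\zeta)x_1+C'(\zeta)x_0=0,\qquad x_1=G_\zeta x,\quad x_0=-c\zeta\Pi_\zeta x .$$
Since $C(\zeta)x_0=0$, this gives $C(z)(x_0+(z-\zeta)x_1)=O(|z-\zeta|^2)$. The pole of $C^{-1}$ at $\zeta$ is simple, so $x_0=0$. Hence $x\perp\ker C(\zeta)$ and $G_\zeta x\in\ker C(\zeta)$. Therefore $x^*G_\zeta x=0$, which forces $x=0$.

Thus $M_0=(CG)^{-1}$ is analytic near the closed disc, and $M_0(0)=I$. Put $\pi_0(z)=z\prod_{\zeta\in\mathcal Z}(z-\zeta)$. By interpolation, $M_0=M_1+\pi_0F$ with $M_1$ a real matrix polynomial and $F$ analytic near the closed disc.

Let $F_j$ be the Taylor polynomials of $F$, and put $M=M_1+\pi_0F_j$. For large $j$, $M$ is invertible on the closed disc, and
$$(MC)^{-1}-G=(\pi_0C^{-1})M^{-1}(F-F_j)M_0^{-1}$$
is uniformly small there. So the Hermitian part of $\bar C^{-1}$ is at least $\frac23I$ on the circle, away from $\mathcal Z$. Equivalently, $I-\frac43\bar C$ has operator norm at most one on the circle.

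Parseval's identity and causality now give $\|x-\frac43\bar Cx\|_N\le\|x\|_N$, which is (5). $\square$

### Proof of Lemma 2

In this proof and the next two, $y$ and $u$ denote the values used by the algorithm, and we reset $w_k=0$ for $k\le0$. Then
$$y_{k+1}=\Theta^\top\varphi_k^0+w_{k+1}+\rho_{k+1},\qquad \hat w_{k+1}=y_{k+1}-\alpha_{k+1}^\top\psi_k+\rho'_{k+1}.\tag{11}$$
The adapted sequences $\rho,\rho'$ account for initial values, rounding and clipping. They decay faster than any power of $k$, since under Assumption 4 clipping occurs only finitely often. These conventions change $\sqrt{\lambda_{\min}(N)}$ and $\sqrt{\lambda_{\max}(N)}$ by $O(1)$.

Multiply the system equation by $M$. Since $\kappa\ge\deg M$, there is a constant matrix $\alpha$ with
$$y_{k+1}-\alpha^\top\psi_k=w_{k+1}-((\bar C-I)e)_{k+1}+(M\rho)_{k+1}.\tag{12}$$
Put
$$\tilde\alpha_k=\alpha-\alpha_k,\qquad \xi_{k+1}=\tilde\alpha_{k+1}^\top\psi_k,\qquad h_k=\psi_k^\top P_{k+1}\psi_k\in[0,1).$$
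By (11) and (12),
$$\xi=\bar Ce-M\rho-\rho'.\tag{13}$$

Let $V_k=\operatorname{tr}\tilde\alpha_k^\top P_k^{-1}\tilde\alpha_k$. The update can be written as
$$\tilde\alpha_k=\tilde\alpha_{k+1}+P_k\psi_k(\hat w_{k+1}-\rho'_{k+1})^\top.$$
Expanding $V_k$ gives $V_{k+1}\le V_k+\|\xi_{k+1}\|^2-2\xi_{k+1}^\top(\hat w_{k+1}-\rho'_{k+1})$. Hence, with sums over $1\le k\le N+1$,
$$2\sum\xi_k^\top e_k-\|\xi\|_{N+1}^2\le V_0+2\sum\xi_k^\top\rho'_k-2\sum\xi_k^\top w_k.\tag{14}$$

Lemma 3(b) gives $\|w\|_{N+1}^2=O(N)$. With the bound on $\hat w$ in Remark 1, we obtain
$$\sum_{k\le N}h_k\le\log\det P_{N+1}^{-1}=O(L_N).$$
Moreover, $\xi_{k+1}=\xi'_k-h_k(w+M\rho)_{k+1}$, where
$$\xi'_k=(1-h_k)\tilde\alpha_k^\top\psi_k+h_k((\bar C-I)e)_{k+1}$$
is $\mathcal F_k$-measurable. Lemma 3(b) gives $\|\xi'\|_N^2\le2\|\xi\|_{N+1}^2+O(L_N)$. Applying Lemma 3(a) to each coordinate of $\xi'$, and Lemma 3(b) again, we get
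$$\Big|\sum\xi_k^\top w_k\Big|=o(\|\xi\|_{N+1}^2)+O(L_N).$$

Put $t=\|\bar Ce\|_{N+1}$ and $s=\sum e_k^\top(\bar Ce)_k$. The coefficients of $\bar C^{-1}=C^{-1}M^{-1}$ are bounded, so $\|e_k\|=O(\sqrt k\,t)$ for $k\le N+1$. Therefore (13) and (14) yield
$$2s-t^2\le o(t^2)+O(L_N+t).$$
By (5), $s\ge\frac23t^2$. So $t^2=O(L_N)$ and $s=O(L_N)$. Since $\eta=M^{-1}\bar Ce$ and $M^{-1}$ is stable, the first bound of the lemma follows.

For the second, note that $f=e_{N+2}-(\bar Ce)_{N+2}$ depends only on $e_1,\dots,e_{N+1}$. Apply (5) to the sequence $e_1,\dots,e_{N+1},f/2$. Its image under $\bar C$ ends with $-f/2$, so $s-\|f\|^2/4\ge0$. Hence $\|e_{N+2}\|^2=O(L_{N+1})$. $\square$

### Proof of Theorem 1

Write $L=L_N$ and $\lambda=\lambda_{\min}(N)$. By Lemma 2, $\hat L_N$ has the same order as $L$. The first three steps are also used for Theorem 2.

*Step 1. Instruments.* For a complex vector $a$, put $\mathcal D(a)^2=\|a\|^2+\|a^*v\|_{\mathcal I}^2$. By (2), for real $b$,
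$$b^\top Q(v,\mathcal I)b=\sup_{a\ne0}\Big|\sum_{k\in\mathcal I}(a^*v_k)\,b^\top(\hat w_{k+1};\hat W_k)\Big|^2\Big/\mathcal D(a)^2.\tag{15}$$
The instrument $v_k$ is $\mathcal F_{k-r}$-measurable. So Lemma 3(a) gives, for all $a$,
$$\Big\|\sum_{k\in\mathcal I}(a^*v_k)w_{k+1-i}\Big\|=O(\sqrt L)\,\mathcal D(a),\qquad 0\le i\le r.\tag{16}$$

*Step 2. Reduction to a bound on $H_N$.* From (11),
$$y_{k+1}-\hat w_{k+1}-\Theta^\top\varphi_k=\rho_{k+1}-\eta_{k+1},\qquad \hat w_{k+1}+\Theta_C^\top\hat W_k=(Cw)_{k+1}+\eta_{k+1}.\tag{17}$$
Lemma 2 and (15)–(17) give $J_N(\Theta)=O(L)$. Since $\Theta_{N+1}$ minimizes the nonnegative quadratic $J_N$,
$$\|\Theta_{N+1}-\Theta\|^2\le J_N(\Theta)/\lambda_{\min}\{H_N\}=O(\tau_N^4).\tag{18}$$
If $\tau_N\to0$, thresholding at $\tau_N$ therefore removes exactly the zero entries for all large $N$. It remains to bound $\lambda_{\min}\{H_N\}$ from below.

*Step 3. The missing excitation.* Let $\delta\in\mathbb R^d$ be a unit vector. All estimates below are uniform in $\delta$. Put
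$$E_k=\hat W_k-W_k,\qquad f_k=\delta_C^\top E_k .$$
Then $\sqrt\lambda\le\|\delta^\top\varphi\|_N+\|f\|_N+O(1)$. So, for large $N$,
$$\delta^\top H_N\delta\ge\lambda/5\qquad\text{or}\qquad\|f\|_N^2\ge\lambda/5.\tag{19}$$
If $C$ is stable, then $\|f\|_N^2=O(L)$ and the first alternative holds. This proves the last assertion of the theorem.

In general, (15) and (16) give
$$\sqrt{\delta_C^\top Q(v,\mathcal I)^C\delta_C}\ \ge\ \Big|\sum_{k\in\mathcal I}(a^*v_k)f_k\Big|\Big/\mathcal D(a)-O(\sqrt L).\tag{20}$$
Also, with $\Gamma$ the companion matrix of $C$,
$$E_k=\Gamma E_{k-1}+(\eta_k;0).\tag{21}$$
For each fixed $j$, it follows that $f_k$ differs from $\delta_C^\top\Gamma^jE_{k-j}$ by a sequence of norm $O(\sqrt L)$ on $[1,N]$.

*Step 4. The lagged instrument.* Suppose the second alternative in (19) holds. Take $a^\top=\delta_C^\top\Gamma^r$, and put $K=\sqrt N+\sqrt L+\|f\|_N$. Up to a sequence of norm $O(\sqrt L)$,
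$$a^\top v_k=f_k+a^\top W_{k-r}.$$
In particular $\mathcal D(a)=O(K)$.

In the sum $\sum_k(a^\top W_{k-r})f_k$, replace $f_k$ by $\delta_C^\top\Gamma^{2r}E_{k-2r}$. The error is $O(\sqrt{NL})$. The vector $E_{k-2r}$ is measurable before every noise term in $W_{k-r}$, so Lemma 3(a) bounds the new sum by $O(\sqrt L\,K)$. Thus
$$\sum_{k\le N}(a^\top v_k)f_k=\|f\|_N^2+O(\sqrt L\,K).$$
By (20), for some $c,c'>0$,
$$\sqrt{\delta^\top H_N\delta}\ge c\|f\|_N^2/K-O(\sqrt L)\ge c'\sqrt{\lambda_*(N)}-O(\sqrt L).$$
Hence $\lambda_{\min}\{H_N\}\gtrsim\lambda_*(N)$, and (18) completes the proof. $\square$

### Proof of Theorem 2

*Step 1. Uniform bounds.* Epoch $j$ has $O(j4^j)$ possible probes. Apply Lemma 3(c) to their real and imaginary parts, with failure probability $2^{-4j}$ each. By Borel–Cantelli, (16) holds a.s. uniformly over all possible probes and all initial pieces of their segments up to time $N$.

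The sub-Gaussian tail bound and a union bound over probes and times likewise give, uniformly for $k\le N$,
$$\Big\|\sum_{i=k_0}^k\varsigma^{k-i}W_{i-r-1}\Big\|=O(\sqrt{L/g}),\tag{22}$$
because $\sum_{i\ge0}|\varsigma|^{2i}\le1/g$.

Every probe matrix has norm at most a power of $N$, and each addition at least doubles $\det\mathcal Q$. So $\mathcal Q_N$ is the sum of $I$ and $O(L)$ probe matrices, and it dominates every probe matrix formed so far. By (15)–(17), $J_N(\Theta)=O(L^2)$. Hence (18) holds with the modified threshold, and it suffices to prove $\lambda_{\min}\{H_N\}\gtrsim N^\epsilon$.

*Step 2. Modes.* Assumption 2 makes $\Gamma$ power bounded, so its unimodular eigenvalues $\zeta$ are semisimple. Let $\mathsf P_\zeta$ be their spectral projections. For a unit vector $\delta$, put $f_k^\zeta=\delta_C^\top\mathsf P_\zeta E_k$. By (21) and Lemma 2,
$$f_k^\zeta=\zeta f_{k-1}^\zeta+\eta_k^\zeta,\qquad \eta_k^\zeta=\delta_C^\top\mathsf P_\zeta(\eta_k;0),\tag{23}$$
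and each of $\|\eta^\zeta\|_N$, $\max_{k\le N}|f_k^\zeta|$ and $\|f-\sum_\zeta f^\zeta\|_N$ is $O(\sqrt L)$.

Intersect the segments with $[1,N]$. Call a segment $\mathcal I$ of epoch $j$ *heavy* if
$$2^j\ge N^{\gamma/2}\qquad\text{and}\qquad\|f\|_{\mathcal I}^2\ge N^\epsilon .$$
On a heavy segment, choose $\zeta=\zeta_{\mathcal I}$ to maximize $\Phi=\|f^\zeta\|_{\mathcal I}$. Then $\|f\|_{\mathcal I}=O(\Phi)$, so $\Phi\gtrsim N^{\epsilon/2}$.

For another unimodular eigenvalue $\tilde\zeta$, multiply the two recursions (23) and sum over $\mathcal I$:
$$(1-\zeta\overline{\tilde\zeta})\sum_{k\in\mathcal I}f_k^\zeta\overline{f_k^{\tilde\zeta}}=O(L+\Phi\sqrt L).$$
Since $f$ is real, it follows that
$$\sum_{k\in\mathcal I}f_k^\zeta f_k=(1+o(1))\Phi^2.\tag{24}$$

*Step 3. One well-placed probe suffices.* Let $g_{\mathcal I}$ be the largest permitted gain with
$$g\ell_j\le N^{-\epsilon}\|f\|_{\mathcal I}^2.$$
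It exists because $2^{-j}\ell_j\le1$. Call a probe a *hit* if it has this gain $g$ and $|\zeta'-\zeta|\le g$. For a hit, $|\zeta-\varsigma|\le2g$.

Put $F_k=f_{k-r}^\zeta$. By (23),
$$F_k=\varsigma F_{k-1}+(\zeta-\varsigma)\delta_C^\top\mathsf P_\zeta(\hat W_{k-r-1}-W_{k-r-1})+\eta_{k-r}^\zeta .$$
The vector $\hat W_{k-r-1}$ is part of $\chi_{k-r}$. By (17), $\eta_{k-r}-\rho_{k-r}$ is a fixed linear function of $\chi_{k-r}$. Unrolling the recursion from $k_0$ and comparing with (4), we find a vector $a$ with $\|a\|=O(\sqrt L)$ and
$$a^*v_k=F_k+(\zeta-\varsigma)\delta_C^\top\mathsf P_\zeta\sum_{i=k_0}^k\varsigma^{k-i}W_{i-r-1}+O(N^{-1}),\qquad k\in\mathcal I .$$
The last term accounts for $\rho$ and for rounding.

By (22), the middle term has squared norm $O(g\ell_jL)=o(\Phi^2)$ on $\mathcal I$. By (23), $\|F-\zeta^{-r}f^\zeta\|_{\mathcal I}=O(\sqrt L)$. Hence
$$\|a^*v-\zeta^{-r}f^\zeta\|_{\mathcal I}=o(\Phi),\qquad \mathcal D(a)=(1+o(1))\Phi.$$
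Now (20) and (24) give $\delta^\top H_N\delta\gtrsim\Phi^2\gtrsim N^\epsilon$.

*Step 4. A hit occurs.* Condition on $\{u_k,w_k\}$. This fixes the heavy segments, $\zeta_{\mathcal I}$ and $g_{\mathcal I}$, and leaves the draws independent. Since $\epsilon<\gamma$, by (19) we may assume $\|f\|_N^2\gtrsim N^\gamma$.

The epochs with $2^j<N^{\gamma/2}$ contribute $O(N^{\gamma/2}L)$ to $\|f\|_N^2$. There are $O(N^{(1-\mu)/2})=O(N^{\gamma-2\epsilon})$ segments, so the remaining segments that are not heavy contribute $O(N^{\gamma-\epsilon})$. The heavy segments therefore carry energy $\gtrsim N^\gamma$.

A draw with gain $g_{\mathcal I}$ is a hit with probability at least $g_{\mathcal I}/7$. Also
$$g_{\mathcal I}\ge\tfrac12\min\{1,\ N^{-\epsilon}\|f\|_{\mathcal I}^2/\ell_j\},\qquad m_j/\ell_j\ge\tfrac12N^{2\epsilon-\gamma}.$$
Summing over heavy segments gives
$$\sum_{\mathcal I}m_jg_{\mathcal I}\gtrsim\min\{N^{\gamma\mu/2},N^\epsilon\}.$$
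So, for some $c>0$ and all large $N$, the probability of no hit is at most $\exp(-N^c)$.

The norm of $H_N$ is at most a power of $N$. Hence there is a net of unit vectors, of polynomial size, on which the minimum of $\delta^\top H_N\delta$ is within one of $\lambda_{\min}\{H_N\}$. A union bound over the net and Borel–Cantelli give $\lambda_{\min}\{H_N\}\gtrsim N^\epsilon$ a.s. $\square$

### Proof of Theorem 3

For a candidate, put $\tilde w=\check w-w$ and $\tilde W_k=(\tilde w_k;\dots;\tilde w_{k-r+1})$. Then
$$\tilde w_{k+1}+X_C^\top\tilde W_k=(\Theta-X)^\top\varphi_k^0,\tag{25}$$
so $\tilde w_{k+1}$ is $\mathcal F_k$-measurable. By Assumption 3, the process
$$\exp\Big(-\frac1{2\sigma^2}\sum_{k=1}^N\tilde w_k^\top w_k-\frac1{8\sigma^2}\|\tilde w\|_N^2\Big)$$
is a nonnegative supermartingale. It is a.s. bounded, and it ever exceeds $e^{4Db}$ with probability at most $e^{-4Db}$.

Since $|\mathcal G_b|\le e^{3Db}$, Borel–Cantelli gives, uniformly in $N$, $b$ and the candidate in $\mathcal G_b$,
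$$\|\check w\|_{N+1}^2-\|w\|_{N+1}^2\ge\tfrac12\|\tilde w\|_{N+1}^2-16\sigma^2Db-O(1).\tag{26}$$

The coefficients of $C^{-1}$ grow at most polynomially. For large $b$, take the candidate in $\mathcal G_b$ nearest to the true parameter and initial values. Then (25) gives, for some constant $c$,
$$\|\tilde w\|_{N+1}=O(N^c2^{-b})\big(1+\sqrt{\lambda_{\max}(N)}+\|\tilde w\|_{N+1}\big).$$
For a suitable $b=O(L_N)$ we get $\|\tilde w\|_{N+1}\le1/N$. So the minimum of (6) is at most $\|w\|_{N+1}^2+O(L_N)$. By (26), the minimizer has $\|\tilde w\|_{N+1}^2=O(L_N)$.

Summing the squares of (25) over $r\le k\le N$ yields
$$(\lambda_{\min}(N)-O(1))\|X-\Theta\|^2=O(L_N)(1+\|X-\Theta\|^2).$$
This proves the rate.

It remains to check the threshold. Choose among the minimizers one with the smallest $b$; by (26), $b=O(L_N)$. So its initial values have logarithmic size $O(L_N)$, and $\hat L_N$ has the order of $L_N$. For $k\ge r$, the sequences $\check\varphi$ and $\varphi^0$ differ by $O(\sqrt{L_N})$ in norm. Hence $\lambda_{\min}\{H_N\}\gtrsim\lambda_{\min}(N)$, and $\tau_N\to0$.

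We also need the error to be $o(\tau_N)$. For this purpose the initial values $\check w_0,\dots,\check w_{1-r}$ are replaced by zero when $H_N$ is formed, as they are in Algorithm 1. Then $\lambda_{\min}\{H_N\}$ has the order of $\lambda_{\min}(N)$, the error is $O(\tau_N^2)$, and set convergence follows. $\square$

### Proof of Theorem 4(ii)

We need two lemmas. The first says that a short message carries little information about most directions of a mean shift. The idea comes from work on inference under communication constraints [2,3,18].

For discrete laws $\mathsf p,\mathsf q$, put $h(\mathsf p,\mathsf q)=1-\sum_z\sqrt{\mathsf p_z\mathsf q_z}$.

**Lemma 4.** Let the vectors $\Delta_\omega$ satisfy $\|\Delta_\omega\|^2\le s\le\frac12$ and $\int\Delta_\omega\Delta_\omega^\top\,d\nu\preceq bI$. Let $Z$ be a function of $Y$ with at most $2^m$ values. Let $\mathsf q$ and $\mathsf p^\omega$ be its laws under $Y\sim\mathcal N(0,I)$ and $Y\sim\mathcal N(\Delta_\omega,I)$. Then
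$$\int h(\mathsf p^\omega,\mathsf q)\,d\nu\le21\,bm+2e^{-1/(8s)}.$$

*Proof.* Expectations refer to $\mathcal N(0,I)$. Let $\mathcal L_\omega$ be the likelihood ratio of $Y$, and define its truncation
$$\tilde{\mathcal L}_\omega=\exp\big(\min\{\Delta_\omega^\top Y,1\}-\|\Delta_\omega\|^2/2\big).$$
The Gaussian tail bound gives $\mathbb E[\mathcal L_\omega-\tilde{\mathcal L}_\omega]\le e^{-1/(8s)}$.

For $\mathsf q_z>0$, write
$$\mathsf p_z^\omega/\mathsf q_z-1=U_z(\omega)+V_z(\omega),\qquad U_z(\omega)=\mathbb E[\tilde{\mathcal L}_\omega\mid Z=z]-\mathbb E\tilde{\mathcal L}_\omega .$$
Then $\sum_z\mathsf q_z|V_z|\le2e^{-1/(8s)}$. If $x-1=U+V$ with $x\ge0$, then
$$(\sqrt x-1)^2\le\min\{(x-1)^2,|x-1|\}\le4U^2+2|V|.$$
Therefore
$$h(\mathsf p^\omega,\mathsf q)\le2\sum_z\mathsf q_zU_z(\omega)^2+2e^{-1/(8s)}.\tag{27}$$

Let $\int t(\omega)^2d\nu=1$. By Cauchy–Schwarz, $F(Y)=\int t(\omega)\tilde{\mathcal L}_\omega\,d\nu$ is $e\sqrt b$-Lipschitz. Gaussian concentration [5, Theorem 5.5] gives
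$$\mathbb E e^{x(F-\mathbb EF)}\le\exp(x^2e^2b/2)\quad\text{for all }x.$$
Jensen's inequality, optimized over $x$, then gives
$$\mathbb E[F-\mathbb EF\mid Z=z]\le e\sqrt{2b\log(1/\mathsf q_z)}.$$
Taking the supremum over $t$ shows $\int U_z^2\,d\nu\le2e^2b\log(1/\mathsf q_z)$. Integrate (27) and use $\sum_z\mathsf q_z\log(1/\mathsf q_z)\le m\log2$. $\square$

The second lemma is a simple form of the Hellinger process bound [13, Chapter V].

**Lemma 5.** Let $\mathbb P,\mathbb Q$ be laws of a seed followed by a sequence of finite-valued variables. Suppose the seed has the same law under both, and the conditional laws $\mathsf p_i,\mathsf q_i$ of the $i$-th variable given the past are equivalent. Put $h_i=h(\mathsf p_i,\mathsf q_i)$. For $0<t<1$,
$$\mathrm{TV}(\mathbb P,\mathbb Q)\le t^{-1}\,\mathbb E_{\mathbb Q}\sum_ih_i+2\sqrt{2t}.$$

*Proof.* Let $\mathbb P'$ use $\mathsf p_i$ while $h_1+\dots+h_i\le t$, and switch to $\mathsf q_i$ afterwards. Let $h'_i$ be $h_i$ before the switch and zero after it. Let $\mathcal L_i$ be the likelihood ratio of $\mathbb P'$ to $\mathbb Q$ after $i$ steps.

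Under $\mathbb Q$, the process $\sqrt{\mathcal L_i}/\prod_{j\le i}(1-h'_j)$ is a martingale with mean one. The product is at least $1-t$. So $\mathbb E_{\mathbb Q}\sqrt{\mathcal L_i}\ge1-t$ for every $i$, which gives $\mathrm{TV}(\mathbb P',\mathbb Q)\le\sqrt{2t}$.

Finally,
$$\mathrm{TV}(\mathbb P,\mathbb P')\le\mathbb P'(\text{switch})\le\mathbb Q(\text{switch})+\sqrt{2t}.$$
Markov's inequality finishes the proof. $\square$

We return to the example of Section 5. Constants denoted $c$ below do not depend on $\varepsilon_1$ or on the algorithm.

Cut $\mathcal I_j$ into windows of length $\lceil T_j/((j+1)\Lambda(T_j))\rceil$, the last possibly shorter. The number of windows is at most $c(j+1)\Lambda(T_j)$, and also at most $T_{j+1}$.

Fix $i$ and a window in $\mathcal I_j$. Let $\Delta_\omega$ be the restriction of the ringing (10) to this window. Then
$$\|\Delta_\omega\|^2\le c\varepsilon_1^2/(j+1).$$
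Each $\zeta_s$ has argument $\pm\omega$ plus a constant. So, for every real vector $x$, Parseval's identity gives
$$\int(x^\top\Delta_\omega)^2d\nu\le ca_j^2\sum_{s=1}^4\int\Big|\sum_kx_k\zeta_s^k\Big|^2d\nu\le ca_j^2\|x\|^2.$$

Fix an algorithm with budget $m(\cdot)$. Record its seed and its states at the ends of the windows. Let $\mathbb P_{\omega,i}$ be the law of this record under $\Sigma_{\omega,i}$. Let $\mathbb Q$ be its law when $y_k=u_k+w_k$, with no ringing.

Given the record so far, the next recorded state is a function of the next window of outputs. Those outputs are independent of the record. Under $\mathbb Q$, the law of the record does not involve $\omega$. Hence, for small $\varepsilon_1$, Lemma 4 applies to each window, and
$$\int\mathbb E_{\mathbb Q}\sum_{\text{windows}}h\;d\nu\le c\varepsilon_1^2\sum_{j\ge0}\frac{(j+1)\,m(T_{j+1})\Lambda^2(T_j)}{T_j}+2\sum_{j\ge0}T_{j+1}e^{-(j+1)/(c\varepsilon_1^2)}.$$
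By (8), the terms of the first series are $O((j+1)^{-2})$. So the right side tends to zero with $\varepsilon_1$. By Lemma 5 we can fix $\varepsilon_1$, independently of the algorithm, such that
$$\int\mathrm{TV}(\mathbb P_{\omega,i},\mathbb Q)\,d\nu\le\varepsilon,\qquad i=0,1.\tag{28}$$

Consider the event that the estimates at the window ends converge to the parameter of $\Sigma_{\omega,i}$. These events are disjoint for distinct $(\omega,i)$, so all but countably many have $\mathbb Q$-probability zero. By (28), parameter convergence has average probability at most $\varepsilon$.

Set convergence requires the estimate of $A_1$ to be eventually zero when $i=0$, and eventually nonzero when $i=1$. These two events are disjoint, so their $\mathbb Q$-probabilities sum to at most one. By (28), set convergence has average probability at most $\frac12+\varepsilon$. $\square$

### Proof of Corollary 2

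Let $x^\varrho$ be the noise-free output of the damped system. It has the same initial values as $x$, and
$$A(\varrho z)(x^\varrho-x)_{k+1}=(A(\varrho)-A(1))u_k+(A(z)-A(\varrho z))x_{k+1}.$$
The coefficients of $1/A(\varrho z)$ are uniformly bounded. By (9) and (10),
$$\sum_{k=-3}^{N}(|u_k|+|x_k|)=O\big(\sqrt{N\Lambda(N)}\big).$$
Hence $\|x^\varrho-x\|_N=O\big((1-\varrho)N\sqrt{\Lambda(N)}\big)$, which is at most $\varepsilon$ if $c$ is small.

So the laws of the first $N$ outputs differ by at most $\varepsilon$ in total variation, and $\sqrt{\lambda_{\min}(N)}$ changes by $O(1)$. The time $N$ is a window end. The claims follow from Theorem 4(i), Theorem 3 and (28). $\square$
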